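# Policy Iteration for Action Robust MDPs Is Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a probabilistic action robust MDP, an adversary overrides the agent's action with probability $\alpha$. Tessler, Efroni and Mannor (2019) proved that their soft policy iteration with step size $\eta$ contracts with coefficient $1-\eta+\gamma\eta$. This guarantees relative error $\varepsilon$ after $H\ln(1/\varepsilon)/\eta$ iterations, where $H=1/(1-\gamma)$. We show that the same algorithm, under the same assumptions, needs only
$$\big(C_n(1+\ln H)^{2n-1}+2\ln(1/\varepsilon)\big)/\eta$$
iterations, where $C_n$ depends only on the number $n$ of states. The action space may be any compact set. For $\eta=1$ we prove, with matching bounds, that the worst-case relative error after $k$ iterations is $\exp(-\frac2n k\ln k+O(k))$. We also show that the exponent of $\ln H$ cannot be lower than $n-1$, and that no such improvement holds for noisy action robust MDPs.

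## 1 Introduction

A controller does not always execute the action it selects. Tessler et al. (2019) modeled this in two ways. In the *Probabilistic Action Robust MDP* (PR-MDP), an adversary occasionally acts in place of the agent. In the *Noisy Action Robust MDP* (NR-MDP), it shifts every action. Their main theorem states that a Policy Iteration (PI) scheme, Soft PR-PI, solves the first model with contraction coefficient $1-\eta+\gamma\eta$.

This guarantee has two limitations: (i) the number of iterations is proportional to the horizon $H$, and (ii) the factor $H$ is paid again for every digit of accuracy. At $\eta=1$ it is no better than the guarantee for value iteration, although each step solves an entire MDP. Later bounds for PI in robust MDPs retain a factor $H$, and superlinear convergence results for PI either need regularity or give no rate (Section 5). To our knowledge, the coefficient above is still the best available for general compact action spaces.

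We remove both limitations when the number of states is fixed. In Section 3 we prove that $\gamma$ can be replaced in the coefficient by *any* $\theta>0$, except in a number of iterations that is polylogarithmic in $H$. This number is bounded independently of the actions, rewards and dynamics. The dependence on the number of states is exponential, and we show that it has to be. In Section 4 we show that the original coefficient is tight for NR-MDPs, already with two states.

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has a set $\mathcal S$ of $n\ge2$ states, a compact metric action space $\mathcal A$ and a discount factor $\gamma\in(0,1)$. Its rewards $r(s,a)$ and transitions $P(\cdot\mid s,a)$ are continuous in $a$. Policies are stationary and may be stochastic. A policy $\pi$ has reward vector $r^\pi$ and transition matrix $P^\pi$. For $v\in\mathbb R^n$ let
$$q^\pi(v)=r^\pi+\gamma P^\pi v,\qquad q^+(v)=\max_\pi q^\pi(v),\qquad q^-(v)=\min_\pi q^\pi(v).$$
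Extrema and inequalities are componentwise, $y^+=\max(y,0)$, and $\|\cdot\|$ is the maximum norm. We write
$$H=1/(1-\gamma),\qquad L=1+\ln H.$$
The constants $c_n>0$ and $C_n=n^{O(n^2)}$ depend only on $n$ and may change between occurrences.

### 2.2 The Zero-Sum Game

Fix $\alpha\in(0,1]$. For an agent policy $\pi$ and an adversary policy $\nu$, the Bellman operators of the PR-MDP are
$$
\begin{aligned}
T^{\pi,\nu}v&=(1-\alpha)q^\pi(v)+\alpha q^\nu(v),\\
T^{\nu}v&=(1-\alpha)q^+(v)+\alpha q^\nu(v),\\
Tv&=(1-\alpha)q^+(v)+\alpha q^-(v).
\end{aligned}
$$
They are monotone $\gamma$-contractions. Their fixed points are the value $v^{\pi,\nu}$ of the pair, the best-response value $v^\nu=\max_\pi v^{\pi,\nu}$, and the optimal robust value $v^*=\min_\nu v^\nu$.

## 3 Probabilistic Action Robust MDP

This section recalls the algorithm, states the improved guarantees, and then gives lower bounds.

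### 3.1 Policy Iteration Schemes

**Algorithm 1** (Soft PR-PI; Tessler et al., 2019). Given $\eta\in(0,1]$ and $\nu_0$, repeat for $k=0,1,\dots$:

1. Compute a best response $\pi_k$ to $\nu_k$, and let $v_k=v^{\pi_k,\nu_k}=v^{\nu_k}$.
2. Choose $\nu_k'\in\arg\min_\nu q^\nu(v_k)$.
3. Set $\nu_{k+1}=(1-\eta)\nu_k+\eta\nu_k'$.

Ties are broken arbitrarily. Tessler et al. write step 2 as a Frank–Wolfe step and identify it with this greedy step in their Proposition 2. The case $\eta=1$ is called PR-PI.

Let $E_k=\|v_k-v^*\|$. Their Theorem 3 and its proof give
$$v^*\le v_k\le v_{k-1},\qquad E_k\le(1-\eta+\gamma\eta)E_{k-1}.\tag{1}$$
We first find the best coefficient that holds at *every* iteration (proof in Appendices B.1 and C.1).

**Proposition 1.** *Let $\kappa=\alpha\gamma/(1-\gamma+\alpha\gamma)\le\gamma$. Then $E_k\le(1-\eta+\kappa\eta)E_{k-1}$ for all $k\ge1$. No smaller coefficient is valid for all three-state PR-MDPs.*

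For fixed $\alpha$, this still gives an iteration bound proportional to $H$. To do better, we count the iterations that contract poorly.

**Definition 1.** Iteration $k\ge1$ is *$\theta$-slow* if $E_k>(1-\eta+\theta\eta)E_{k-1}$. The number of $\theta$-slow iterations in the entire infinite run is $N(\theta)$.

In these terms, (1) says that $N(\gamma)=0$. Our main result covers every $\theta$ (proof in Appendices B.2–B.4).

**Theorem 2.** *For every PR-MDP with $n$ states, every $\nu_0$ and all $\eta,\theta\in(0,1]$,*
$$\text{(i)}\quad N(1/2)\le \frac{C_nL^{2n-1}}{\eta},\qquad\quad
\text{(ii)}\quad N(\theta)\le \frac{C_nL^{3n-2}}{\eta\,\theta^{n/2}}\,\ln\!\Big(e+\frac{1-\eta}{\theta}\Big).$$

The following rates are derived in Appendix B.5.

**Corollary 3.**

- (a) *For $\varepsilon\in(0,1)$, $E_k\le\varepsilon E_0$ whenever $k\ge\big(C_nL^{2n-1}+2\ln(1/\varepsilon)\big)/\eta$.*
- (b) *If $\eta=1$, then $E_k\le(C_nL^6)^k\,(k!)^{-2/n}E_0$ for all $k$.*
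- (c) *If $\eta<1$ and $E_0>0$, then $(E_k/E_0)^{1/k}\to1-\eta$, uniformly over all PR-MDPs with given $n$ and $\gamma$.*

As Tessler et al. observe in their Remark 2, the best response can change abruptly even when the adversary moves slightly. We therefore compare $\nu_k$ with other adversary policies while holding $\pi_k$ fixed. Iteration $k$ achieves almost an $\eta$-fraction of the improvement offered by any policy whose transitions are close to those of $\nu_k$, in a norm adapted to the current Markov chain.

The iterates fall into only $C_nL^{2n-2}$ classes of mutually close policies, and this leads to (i). For (ii), we show that a slow iterate is separated from the convex hull of sufficiently late iterates. A volume argument limits how often this can happen.

**Remark 1.** The agent's policy inherits the guarantee. Since $(1-\alpha)q^{\pi_k}(v_k)=(1-\alpha)q^+(v_k)$, we have $T^{\pi_k,\nu}v^*\ge v^*-E_k\mathbf 1$ for all $\nu$. Hence $\min_\nu v^{\pi_k,\nu}\ge v^*-HE_k\mathbf 1$. In Corollary 3(a), this factor $H$ only changes $C_n$.

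**Remark 2.** The proofs of Theorem 2 and Corollary 3 apply unchanged to a state-dependent $\alpha(s)\in[0,1]$. They therefore cover Howard's PI, conservative PI with a constant step, and strategy iteration for turn-based stochastic games, all with compact action spaces.

### 3.2 Lower Bounds

In both constructions below, $\mathcal A$ is a simplex on which rewards and transitions are linear. The first shows that the exponents $n/2$ and $2/n$ are optimal for $\eta=1$ (proof in Appendix C.2).

**Proposition 4.** *For all $n\ge2$, $\alpha$, $\gamma$ and $K\ge1$, there are an $n$-state PR-MDP and a policy $\nu_0$ for which PR-PI satisfies*
$$E_k\ge c_n\,\alpha\gamma\,K^{-2/n}E_{k-1}>0\qquad(1\le k\le K).$$

Together with Corollary 3(b), this determines the worst case of PR-PI for fixed $n,\alpha,\gamma$:
$$\sup \frac{E_k}{E_0}=\exp\Big(-\frac2n\,k\ln k+O(k)\Big).$$
Thus the worst-case number of iterations for relative error $\varepsilon\to0$ is $\big(\frac n2+o(1)\big)\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$.

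The second shows that the exponent of $L$ must grow linearly with $n$ (proof in Appendix C.3).

**Proposition 5.** *Let $n\ge2$, and let $\lambda=\ln(\alpha H)$ be sufficiently large in terms of $n$. There are an $n$-state PR-MDP and a policy $\nu_0$ for which PR-PI has $E_k>E_0/2$ for all $k<c_n(\lambda/\ln\lambda)^{n-1}$.*

## 4 Noisy Action Robust MDP

In an NR-MDP, $\mathcal A$ is convex. When the agent chooses $a$ and the adversary chooses $b$, the action $(1-\alpha)a+\alpha b$ is executed. Let $\bar T^\nu$ be the agent's optimal Bellman operator against $\nu$. The soft PI of Tessler et al. for general games replaces step 2 by $\nu_k'\in\arg\min_\nu\bar T^\nu v_k$. Their Appendix A shows that it also satisfies (1).

The two models thus share that guarantee, but it cannot be improved for the noisy one (proof in Appendix D).

**Proposition 6.** *Let $\alpha\in(0,1/2)$ and $0<\gamma'<\gamma<1$. There are a two-state NR-MDP and a policy $\nu_0$ such that $E_k\ge(1-\eta+\gamma'\eta)^kE_0>0$ for all $\eta\in(0,1]$ and all $k$.*

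The proof of Theorem 2 uses the additive structure of the PR-MDP: one greedy adversary action is best against all agent actions simultaneously. NR-MDPs lack this property.

## 5 Related Work

**Linear rates:** Soft PR-PI combines the schemes of Hoffman and Karp (1966) and Kakade and Langford (2002). Bhandari and Russo (2021) obtain the coefficient in (1) for Frank–Wolfe updates in MDPs. Johnson et al. (2023) show that $\gamma$ is the optimal rate of policy mirror descent among bounds that do not depend on $n$.

**Iteration complexity:** For finite action sets, Ye (2011), Hansen et al. (2013) and Scherrer (2016) give bounds that grow with $H$ and with the number of actions. Asadi et al. (2026a,b) and Zhong and Ye (2026a) give fixed-discount bounds for robust MDPs. These bounds are polynomial in $n$ but not polylogarithmic in $H$. Grouping iterations by the order of magnitude of their occupancies goes back at least to Post and Ye (2015), who treat the simplex method on deterministic MDPs.

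Exponential lower bounds in $n$ are due to Friedmann (2009), Fearnley (2010) and Zhong and Ye (2026b). Proposition 5 borrows Friedmann's idea of delaying a large improvement by many small ones, and uses it to measure the dependence on $H$.

**Newton's method:** Puterman and Brumelle (1979) obtain superlinear rates for PI under regularity assumptions. Bokanowski et al. (2009) prove superlinear convergence for one player with compact controls, without an explicit rate. Corollary 3(b) gives a global, optimal rate and allows two players. Radzik's (1992) analysis of Newton's method in one variable is a precursor of our logarithmic bounds.

**Other algorithms:** Given an evaluation oracle, the fixed point of a maximum-norm contraction can be approximated in time polynomial in $n$, $\ln H$ and $\ln(1/\varepsilon)$ (OpenAI, 2026; see Fearnley, 2026). That method is not PI, and it depends far better on $n$. Our results concern the convergence of PI, and we claim no improvement in the bit complexity of solving PR-MDPs.

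**Tools:** Appendix A.1 follows the relative perturbation theory of Markov chains (O'Cinneide, 1993; Solan and Vieille, 2003). Appendix A.2 is a cap argument of the kind used by Dudley (1974) and Bronshtein and Ivanov (1975). We prove the versions we need.

## 6 Summary

For a fixed number of states, Soft PR-PI needs polylogarithmically many iterations in the horizon, and this cost is added to the cost of accuracy. Its asymptotic coefficient is exactly $1-\eta$. For $\eta=1$, its worst-case error is $(k!)^{-2/n}$ up to exponential factors.

The constant $C_n$ is large, so Proposition 1 is the better bound when there are many states and the horizon is moderate. The optimal exponent of $\ln H$ in Corollary 3(a) lies between $n-1$ and $2n-1$, and we have not determined it.

## A Discounted Markov Chains and Convex Hulls

### A.1 A Norm Adapted to a Chain

Let $Q$ be a nonnegative $n\times n$ matrix with row sums $\gamma$. Define
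$$G=(I-Q)^{-1},\qquad d(t)=\sum_iG(i,t),$$
$$R(s,s')=\max_t\frac{|G(s,t)-G(s',t)|}{d(t)},\qquad W(s,s')=d(s)R(s,s').$$
Note that $G\ge0$, $d\ge1$ and $\sum_td(t)=nH$.

**Lemma 7.** *$R$ is a metric. For $s\ne s'$,*
$$\frac1{nH}\le R(s,s')\le1,\qquad W(s,s')\le nH,\qquad W(s,s')\,Q(s,s')\le1.$$

*Proof.* $R$ is a weighted maximum distance between rows of $G$. It is at most $1$ because $0\le G(\cdot,t)\le d(t)$, and hence $W\le nH$. Reaching $s$ from $s'\neq s$ takes at least one step, so $G(s',s)\le\gamma G(s,s)$. In particular $d(s)\le nG(s,s)$. Taking $t=s$ gives $R(s,s')\ge(1-\gamma)/n$.

For the last claim let $p=Q(s,s')$, and let $\mathbf e_s$ denote a standard basis vector. For $\tau\ge-p$, the matrix
$$A_\tau=I-Q+\tau\,\mathbf e_s(\mathbf e_s-\mathbf e_{s'})^\top$$
has nonpositive off-diagonal entries and row sums $1-\gamma>0$. It is therefore invertible, with $A_\tau^{-1}\ge0$.

Let $c=G(s,s)-G(s',s)\ge0$. Since $\det A_\tau=(1+\tau c)\det A_0$ never vanishes, $1+\tau c>0$ for all $\tau\ge-p$. In particular $pc<1$.

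Fix $t$ and put $g=G(s,t)-G(s',t)$. By the Sherman–Morrison formula, column $t$ of $A_\tau^{-1}$ sums to $d(t)-\tau d(s)g/(1+\tau c)$. Thus
$$\tau\,d(s)g\le(1+\tau c)\,d(t).$$
Taking $\tau=-p$ gives $-p\,d(s)g\le d(t)$. Letting $\tau\to\infty$ gives $d(s)g\le c\,d(t)$, so $p\,d(s)g\le d(t)$. ∎

**Lemma 8.** *Let $Q'$ be another nonnegative matrix with row sums $\gamma$, and let*
$$D=\sum_{s\ne s'}W(s,s')\,|Q'(s,s')-Q(s,s')|.$$
*If $b\ge0$ and $y-Q'y\le b$, then $y\le Gb+2nD\,\|y^+\|\,\mathbf 1$.*

*Proof.* If $D>1/4$, then $2nD>1$ and the claim is trivial. Assume $D\le1/4$. Define $G',d'$ from $Q'$, and let $\Gamma=\max_sd'(s)/d(s)$. We have $G'-G=G'(Q'-Q)G$, and the rows of $Q'-Q$ sum to zero. Hence
$$\sum_i|G'(i,t)-G(i,t)|\le\sum_{s\ne s'}d'(s)\,|Q'(s,s')-Q(s,s')|\,|G(s',t)-G(s,t)|\le\Gamma D\,d(t).$$
It follows that $\Gamma\le1+\Gamma D$, so $\Gamma\le4/3$. For any vector $c\ge0$ we obtain $\|G'c-Gc\|_1\le\frac43D\|Gc\|_1$. This implies $\|Gc\|_1\le\frac32\|G'c\|_1$, and therefore
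$$\|G'c-Gc\|_1\le2D\,\|G'c\|_1.\tag{2}$$

Let $z$ be the fixed point of the monotone contraction $z\mapsto\max(y,Q'z)$. Then $y\le z\le\|y^+\|\mathbf 1$. Put $c=z-Q'z\ge0$, so that $z=G'c\ge0$. If $c(s)>0$, then $z(s)=y(s)$, and so $c(s)\le(y-Q'y)(s)\le b(s)$. Thus $0\le c\le b$. By (2),
$$y\le G'c\le Gc+2D\|z\|_1\mathbf 1\le Gb+2nD\|y^+\|\mathbf 1.\qquad∎$$

### A.2 Points Outside the Hull of Their Successors

**Lemma 9.** *Let $\delta\in(0,1]$, and let $z_1,\dots,z_m$ lie in the Euclidean unit ball of $\mathbb R^{n-1}$. If each $z_i$ with $i<m$ is at Euclidean distance at least $\delta$ from $\operatorname{conv}\{z_j:j>i\}$, then $m\le n2^n\delta^{-n/2}$.*

*Proof.* Choose unit vectors $u_i$ with $\langle z_i-z_j,u_i\rangle\ge\delta$ for all $j>i$. The cap
$$\{z_i+y:\ \|y\|_2\le1,\ \langle y,u_i\rangle>1-\delta\}$$
misses the unit ball around every later $z_j$. The caps are therefore disjoint, and they lie in the ball of radius $2$.

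Let $V_j$ be the volume of the unit ball of $\mathbb R^j$, with $V_0=1$. Each cap contains a cone of height $\delta$ and base radius $\sqrt\delta$, whose volume is $V_{n-2}\delta^{n/2}/(n-1)$. The total volume is at most $2^{n-1}V_{n-1}\le2^nV_{n-2}$. ∎

## B Probabilistic Action Robust MDP

### B.1 Proof of the Bound in Proposition 1

Write $v=v_{k-1}$ and $E=E_{k-1}$. The update gives
$$q^{\nu_k}(v)=(1-\eta)q^{\nu_{k-1}}(v)+\eta q^-(v).$$
Hence $T^{\nu_k}v\le v$, and so $v_k\le v$.

Define the monotone contraction $Ux=(1-\alpha)q^+(x)+\alpha q^{\nu_k}(v)$. Then $v_k\le Uv_k$. Let $w=(1-\eta)v+\eta(v^*+\kappa E\mathbf 1)$. Since $q^+$ is convex and $q^-(v)\le q^-(v^*)+\gamma E\mathbf 1$,
$$Uw\le(1-\eta)v+\eta\big(v^*+((1-\alpha)\gamma\kappa+\alpha\gamma)E\mathbf 1\big)=w.$$
The fixed point of $U$ thus lies above $v_k$ and below $w$. Hence $v^*\le v_k\le w$, which proves the bound. ∎

### B.2 The Progress of One Iteration

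Let $Q_k=\gamma((1-\alpha)P^{\pi_k}+\alpha P^{\nu_k})$, and define $G_k,d_k,R_k,W_k$ from it as in Appendix A.1. For an adversary policy $\nu$, let
$$D_k(\nu)=\sum_{s\ne s'}\alpha\gamma\,W_k(s,s')\,\big|P^\nu(s'\mid s)-P^{\nu_k}(s'\mid s)\big|.$$

**Lemma 10.** *For every $k\ge1$ and every $\nu$,*
$$v_k\le(1-\eta)v_{k-1}+\eta v^\nu+2n\eta\,D_k(\nu)\,\|(v_{k-1}-v^\nu)^+\|\,\mathbf 1.\tag{3}$$
*Consequently,*
$$E_k\le(1-\eta)E_{k-1}+\eta\|v^\nu-v^*\|+2n\eta\,D_k(\nu)E_{k-1}.\tag{4}$$

*Proof.* Write $v=v_{k-1}$ and $\pi=\pi_k$. Define the nonnegative vectors
$$a=(1-\alpha)\big(q^+(v)-q^\pi(v)\big),\qquad h=\alpha\big(q^{\nu_{k-1}}(v)-q^-(v)\big),\qquad b=a+\eta h.$$
Since $v=T^{\nu_{k-1}}v$,
$$v-T^{\pi,\nu_k}v=b,\qquad v-T^{\pi,\nu}v\le a+h.$$
The first identity gives $v-v_k=G_kb$.

Let $Q'=\gamma((1-\alpha)P^\pi+\alpha P^\nu)$ and $y=\eta(v-v^\nu)$. Since $v^\nu\ge T^{\pi,\nu}v^\nu$,
$$y-Q'y=\eta(v-T^{\pi,\nu}v)-\eta(v^\nu-T^{\pi,\nu}v^\nu)\le\eta(a+h)\le b.$$
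Also $Q'-Q_k=\alpha\gamma(P^\nu-P^{\nu_k})$. Lemma 8 now gives (3). To obtain (4), subtract $v^*$ and use $v^\nu\ge v^*$. ∎

### B.3 Proof of Theorem 2(i)

**Lemma 11.** *The iterations can be partitioned into at most $C_nL^{2n-2}$ types so that $D_j(\nu_k)\le1/(8n)$ whenever $j$ and $k$ have the same type.*

*Proof.* Round the entries of $d_k$ and the off-diagonal entries of $R_k$ up to powers of two, obtaining $\hat d_k$ and $\hat R_k$.

All entries of $d_k$ lie in $[1,nH]$, and one of them is at least $H$. So $\hat d_k$ takes at most $C_nL^{n-1}$ values.

To count the values of $\hat R_k$, take a minimum spanning tree of the metric $R_k$. By Lemma 7, there are at most $C_nL^{n-1}$ choices for the tree and the rounded lengths of its $n-1$ edges. Every distance $R_k(s,s')$ lies between $\ell$ and $n\ell$, where $\ell$ is the length of the longest edge on the tree path from $s$ to $s'$. The lower bound follows from minimality of the tree and the upper bound from the triangle inequality. Each remaining entry of $\hat R_k$ therefore has $O(\log n)$ possible values. So $\hat R_k$ also takes at most $C_nL^{n-1}$ values.

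Let $\hat W_k(s,s')=\hat d_k(s)\hat R_k(s,s')$, so that $W_k\le\hat W_k\le4W_k$. By Lemma 7, the numbers
$$\alpha\gamma\,\hat W_k(s,s')\,P^{\nu_k}(s'\mid s),\qquad s\ne s',$$
lie in $[0,4]$. Define the type of $k$ to consist of $\hat d_k$, $\hat R_k$, and these numbers rounded down to multiples of $1/(8n^3)$. The last component takes $n^{O(n^2)}$ values.

If $j$ and $k$ have the same type, then $\hat W_j=\hat W_k$. Each of the fewer than $n^2$ terms of $D_j(\nu_k)$ is then at most $1/(8n^3)$. ∎

It remains to show that each type contains at most $4L/\eta$ iterations that are $\frac12$-slow. Let $h=\lceil1/\eta\rceil$. Suppose that $j_1<\dots<j_{m+h}$ are $\frac12$-slow and of the same type, with $m\ge1$. Put $K=j_{m+h}$ and $E=E_{j_1-1}>0$.

First, apply (4) at iteration $j_1$ with $\nu=\nu_K$. Since $j_1$ is slow, $E/2<E_K+E/4$. Thus $E_K>E/4$.

Second, (3) and monotonicity give, for $i\le m$,
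$$\|v_{j_i}-v_K\|\le(1-3\eta/4)\,\|v_{j_i-1}-v_K\|.$$
The distance $\|v_j-v_K\|$ is nonincreasing for $j\le K$, and it is at most $E$ at $j=j_1-1$. Hence $\|v_{j_m}-v_K\|\le e^{-3\eta m/4}E$.

Third, $K-j_m\ge1/\eta$, so (1) gives $E_K\le e^{-1/H}E_{j_m}$. Hence
$$\|v_{j_m}-v_K\|\ge E_{j_m}-E_K\ge E_K/H.$$

Together these give $e^{3\eta m/4}<4H$. So $m\le2L/\eta$ and $m+h\le4L/\eta$. Multiplying by the number of types proves (i). ∎

### B.4 Proof of Theorem 2(ii)

Define the gap $\Delta^\nu=\alpha(q^\nu(v^*)-q^-(v^*))\ge0$. Its entry at $s$ is an affine function of $\nu(\cdot\mid s)$ alone. We have
$$v^\nu-v^*=\Delta^\nu+(T^\nu v^\nu-T^\nu v^*),$$
and the entries of the last term lie in $[0,\gamma\|v^\nu-v^*\|]$. Therefore
$$\|\Delta^\nu\|\le\|v^\nu-v^*\|\le H\|\Delta^\nu\|.\tag{5}$$
For $t\ge0$, the set $\mathcal K_s(t)=\{P^\nu(\cdot\mid s):\Delta^\nu(s)\le t\}$ is nonempty and convex. Put $B=1+(1-\eta)/\theta$.

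*Separation.* Let $k$ be $\theta$-slow, and write $E_k=(1-\eta+\theta_k\eta)E_{k-1}$ with $\theta_k>\theta$. Then $E_k\le B\theta_kE_{k-1}$. Let $t_k=E_k/(2BH)$. If $\|\Delta^\nu\|\le t_k$, then (5) gives $\|v^\nu-v^*\|\le\theta_kE_{k-1}/2$, and (4) forces $D_k(\nu)\ge\theta/(4n)$.

A policy can be chosen independently at each state. So there is a state $s_k$ such that, with $p_k=P^{\nu_k}(\cdot\mid s_k)$,
$$\sum_{s'\ne s_k}\alpha\gamma\,W_k(s_k,s')\,|p(s')-p_k(s')|\ge\frac\theta{4n^2}\qquad\text{for all }p\in\mathcal K_{s_k}(t_k).$$
For $s'\ne s_k$, let $\sigma_k(s')$ be $\max\{p_k(s'),1/(nH)\}$ rounded down to a power of two. Lemma 7 gives $\alpha\gamma W_k(s_k,s')\le1/\sigma_k(s')$. Hence
$$\sum_{s'\ne s_k}\frac{|p(s')-p_k(s')|}{\sigma_k(s')}\ge\frac\theta{4n^2}\qquad\text{for all }p\in\mathcal K_{s_k}(t_k).\tag{6}$$

*Counting.* Let $M=N(1/2)+\lceil\frac2\eta\ln(2BH)\rceil$. If $j\ge k+M$, then
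$$E_j\le(1-\eta/2)^{M-N(1/2)}E_k\le t_k.$$
By (5), $P^{\nu_j}(\cdot\mid s_k)\in\mathcal K_{s_k}(t_k)$ for all such $j$.

Classify the $\theta$-slow iterations by $(s_k,\sigma_k,k\bmod M)$. There are at most $C_nL^{n-1}M$ classes. Within one class, the points
$$z_k=\frac1{2n}\big(p_k(s')/\sigma_k(s')\big)_{s'\ne s_k}$$
lie in the unit ball of $\mathbb R^{n-1}$. By (6) and convexity of $\mathcal K_{s_k}(t_k)$, each is at Euclidean distance at least $\theta/(8n^4)$ from the convex hull of the later ones. Lemma 9 bounds the size of the class by $C_n\theta^{-n/2}$.

Finally, part (i) gives $M\le C_n\eta^{-1}L^{2n-1}\ln(e+(1-\eta)/\theta)$. This proves (ii). ∎

### B.5 Proof of Corollary 3

Since $E_k$ is nonincreasing,
$$E_k\le(1-\eta+\theta\eta)^{k-N(\theta)}E_0.\tag{7}$$
Taking $\theta=1/2$ proves (a).

For (b), assume $E_k>0$ and let $A=C_nL^{3n-2}$. Theorem 2(ii) reads $N(\theta)\le A\theta^{-n/2}$. The $j$-th largest of the ratios $E_i/E_{i-1}$, $i\le k$, is therefore at most $(A/j)^{2/n}$. Multiply over $j\le k$ and use $A^{2/n}\le C_nL^6$.

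For (c), the update gives $\Delta^{\nu_k}\ge(1-\eta)^k\Delta^{\nu_0}$. By (5), $E_k\ge(1-\eta)^kE_0/H$. The matching upper limit follows from (7), because $\theta>0$ is arbitrary and $N(\theta)$ is bounded uniformly. ∎

## C Lower Bounds

### C.1 Embedding an MDP

**Lemma 12.** *Let $\mathcal M$ be a cost-minimizing MDP with finitely many actions and discount factor $\kappa$. There is a PR-MDP on the same states, with parameters $\alpha,\gamma$, in which the adversary's iterates are those of soft PI on $\mathcal M$ and have the same errors.*

*Proof.* Repeat actions so that all states have equally many. Let $\mathcal A$ be the simplex over these actions and one new action, with rewards and transitions extended linearly. An old action of cost $c$ keeps its transitions and has reward $\gamma c/\kappa$. The new action stays in place and has reward $\Lambda$.

Let $\nu$ be a policy of $\mathcal M$, with value $x=c^\nu+\kappa P^\nu x$. Put $v=x+(1-\alpha)H\Lambda\mathbf 1$. Up to a common constant, the action values at $v$ are $\frac\gamma\kappa(c+\kappa Px)$ for the old actions and $\Lambda+\gamma x(s)$ for the new one.

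The vectors $x$ are bounded independently of $\Lambda$. For large $\Lambda$, the new action is thus the unique maximizer, and the minimizers are those of $\mathcal M$. The identity $(1-\alpha)\gamma+\alpha\gamma/\kappa=1$ then gives $T^\nu v=v$. If $\nu$ is optimal in $\mathcal M$, it also gives $Tv=v$. ∎

*Sharpness in Proposition 1.* Take an absorbing zero-cost sink and two other states, and let $0<\kappa'<\kappa$. State 1 moves to the sink at cost $1$ or at cost $0$. State 2 moves to the sink at cost $1$ or $\kappa'$, or to state 1 at cost $0$. Starting from the actions of cost $1$, we get $E_0=1$ and $E_1=1-\eta+\kappa'\eta$. ∎

### C.2 Proof of Proposition 4

Let $\delta\in(0,1/2]$. The unit sphere of $\{u\in\mathbb R^n:\sum_su(s)=0\}$ contains a $2\sqrt\delta$-separated set of at least $c_n\delta^{-(n-2)/2}$ points. List all pairs $(\rho_k,u_k)$, with $u_k$ in this set and $\rho_k\in\{1,1-\delta,\dots\}\cap[\frac12,1]$, in order of nonincreasing $\rho_k$. With $z_k=-\rho_ku_k$,
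$$\langle z_j-z_k,u_k\rangle=\rho_k-\rho_j\langle u_j,u_k\rangle\ge\delta\qquad(j>k).\tag{8}$$
Indeed, the middle expression equals $\rho_k\|u_j-u_k\|_2^2/2$ if $\rho_j=\rho_k$, and is at least $\rho_k-\rho_j$ otherwise. The list has at least $c_n\delta^{-n/2}$ entries. Choosing $\delta=c_nK^{-2/n}$ with a small enough constant provides $z_0,\dots,z_K$.

Set $\sigma=(1-\gamma)/8$, $\theta=\alpha\gamma\delta/(12n)$ and $p_0=\mathbf 1/n$. For $0\le k\le K$ define
$$t_k=\tfrac\alpha2\theta^k,\qquad e_k=t_k(\mathbf 1+\sigma u_k),\qquad p_{k+1}=(\mathbf 1+z_k)/n,$$
$$\alpha r_k=e_k-\gamma\big((1-\alpha)t_k+\alpha\langle p_k,e_k\rangle\big)\mathbf 1,$$
and let $r_{K+1}=0$. Each $p_j$ is a probability vector, and $|\langle p_j,u_k\rangle|\le1$. It follows that
$$6\sigma t_k\le\alpha r_k(s)\le10\sigma t_k\qquad(k\le K).$$

For $0\le j\le K+1$, action $a_j$ has reward $r_j(s)$ and transition vector $p_j$ at every state $s$. One more action, $a_+$, has reward $1$ and transition vector $p_0$. Let $\mathcal A$ be the simplex over these actions. At each state the largest reward is $1$ and the smallest is $0$, so $v^*=(1-\alpha)H\mathbf 1$.

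At $v^*+e_k$, up to a common constant, $a_+$ has action value $1$ and $a_j$ has action value
$$g_j=r_j(s)+\gamma\sigma t_k\langle p_j,u_k\rangle\le6\sigma<1.$$
So $a_+$ is the maximizer. By the definition of $r_k$, the adversary policy that always plays $a_k$ has value $v^*+e_k$.

Now let $k<K$. For $j\ge k+2$, (8) gives
$$g_j-g_{k+1}\ge\sigma t_k\big(\gamma\delta/n-10\theta/\alpha\big)>0.$$
For $j\le k$, since $\theta\le1/48$,
$$g_j-g_{k+1}\ge\sigma t_k\big((6-10\theta)/\alpha-2\big)>0.$$
Thus $a_{k+1}$ is the unique greedy action. Starting from $a_0$, PR-PI has $v_k=v^*+e_k$ for $k\le K$. Since $t_k\le\|e_k\|\le\frac98t_k$, we get $E_k\ge\frac89\theta E_{k-1}$. ∎

### C.3 Proof of Proposition 5

We describe each action by the one-step improvement it offers, as an affine function of the current value.

**Definition 2.** Let $\tau,\omega\in(0,1]$. A *$(\tau,\omega)$-ladder* in dimension $h$ consists of points $x_0,\dots,x_K\in[0,1]^h$ with $x_k-x_{k+1}\ge\tau\mathbf 1$, and of finite sets $F_1,\dots,F_h$ of affine functions, such that:

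1. Each $\ell\in F_s$ has the form $\ell(x)=w\,x(s)-\langle z,x\rangle-c$, with $z\ge0$ and $\|z\|_1+\omega\le w\le1$.
2. For $k<K$, $\max_{\ell\in F_s}\ell(x_k)\ge\omega$, and every maximizer vanishes at $x_{k+1}$.
3. $\ell(x_K)\le0$ for all $\ell\in F_s$.

A ladder with $K\ge1$ and $\omega\ge1-\kappa$ defines an MDP with discount factor $\kappa$ on the states $1,\dots,h$ and a zero-cost sink. The action $\ell\in F_s$ has cost $c$ and moves to $s'$ with probability
$$\big(z(s')+(1-w)\mathbb 1_{s'=s}\big)/\kappa.$$
These probabilities sum to at most $1$, and the remainder goes to the sink. The improvement this action offers at a value $x$ is exactly $\ell(x)$.

Add an initial action at each $s$ that moves to the sink at cost $x_0(s)$. It offers no improvement at any $x_k$. By properties 2 and 3, PI visits the values $x_0,\dots,x_K$, and $x_K$ is optimal.

**Lemma 13.** *Let $m\ge2$ and $\rho=\tau^2/(64m)$. A $(\tau,\omega)$-ladder with $K+1$ points in dimension $h$ yields a $(\rho,\omega\rho^{2m})$-ladder in dimension $h+1$, made of $m$ rounds of $K+1$ points. In round $j\in\{0,\dots,m-1\}$, the last coordinate exceeds its final value by at least $(m-1-j)/m$.*

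*Proof.* Each round replays the old ladder while the new state makes small improvements. When these run out, all states jump to the next round.

*Points.* Put $f_0=1$. If $K\ge1$, let $\beta_k=x_k(1)$, and for $k<K$ define
$$\varphi_k(\beta)=\tfrac14\big(2\beta-\beta^2+(\beta-\beta_k)^2\big),\qquad f_{k+1}=\varphi_k(\beta_{k+1}).$$
Each $\varphi_k$ is affine, has slope in $[0,\frac12]$, and maps $[0,1]$ into $[0,\frac12]$. For $1\le k<K$ we have $f_k-\varphi_k(\beta_k)=(\beta_k-\beta_{k-1})^2/4$, and for $k=0$ this difference is at least $1/2$. Hence
$$f_k-f_{k+1}\ge f_k-\varphi_k(\beta_k)\ge\tau^2/4\qquad(k<K).\tag{9}$$

Parametrize $\mathbb R^{h+1}$ by $X=(x+\frac y2\mathbf 1,\,y)$. Let $Y_j=8(m-1-j)$, and let $X_{j,k}$ be the point with $x=x_k$ and $y=Y_j+f_k$. Order these points lexicographically. They lie in $[0,8m]^{h+1}$. Every coordinate drops by at least $\tau^2/4$ at each step within a round, and by at least $1$ between rounds.

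*Functions.* We use three kinds:

- *Old* functions $X\mapsto\ell(x)$ at $s\le h$, for $\ell\in F_s$.
- *Jump* functions $\omega\rho^{2j}\big(X(s)-X_{j,0}(s)\big)$ at every $s\le h+1$, for $1\le j<m$.
- *Delay* functions $\omega\rho^{2j+1}\big(y-Y_j-\varphi_i(x(1))\big)$ at $s=h+1$, for $0\le j<m$ and $0\le i<K$.

In the coordinates $X$, all have the form in property 1, with $z\ge0$ and $w\le1$. For an old function, $z$ gains the entry $(w-\|z\|_1)/2$, so the margin $w-\|z\|_1$ is halved. A delay function whose $\varphi_i$ has slope $\sigma$ has linear part $\omega\rho^{2j+1}((1+\frac\sigma2)y-\sigma X(1))$. All margins are therefore at least $\omega\rho^{2m}$.

*Maximizers.* Call the exponent of $\rho$ in a jump or delay function its *rank*. At every listed point, a function of rank greater than $i$ is at most
$$8m\,\omega\rho^{i+1}=\omega\rho^i\tau^2/8.\tag{10}$$
At $X_{j,k}$, all functions of rank at most $2j$ are nonpositive.

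Suppose $k<K$. At $s\le h$, the best old function is at least $\omega$, so it beats all jumps by (10). At $s=h+1$, the unique best function of rank $2j+1$ is the one with $i=k$. By (9) it is at least $\omega\rho^{2j+1}\tau^2/4$, so it beats all higher ranks. All these maximizers vanish at $X_{j,k+1}$.

Suppose $k=K$. The old functions are nonpositive. So are the functions of rank $2j+1$, if there are any, because $\min_{i<K}\varphi_i(\beta_K)=f_K$. If $j=m-1$, this proves property 3. Otherwise the jump of rank $2j+2$ is at least $\omega\rho^{2j+2}$ at every state. It beats all higher ranks by (10), and it vanishes at $X_{j+1,0}$.

*Rescaling.* Divide the points by $8m$, and replace each function $\ell$ by $\ell(8m\,\cdot)/(8m)$. The linear parts are unchanged. The steps are now at least $\rho$, and the maxima in property 2 are at least $\omega\rho^{2m}$. The claim about the last coordinate follows from the definition of $Y_j$. ∎

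Start from the one-point ladder in dimension $0$, with $\tau=\omega=1$, and apply Lemma 13 $n-1$ times. The result has $m^{n-1}$ points and satisfies $\ln(1/\omega)\le C_nm\ln m$.

Take $m=\lfloor\lambda/(C_n\ln\lambda)\rfloor$, which is at least $4$ for large $\lambda$. Then $\omega\ge1/(\alpha H)\ge1-\kappa$. The ladder therefore defines an $n$-state MDP, and Lemma 12 turns it into a PR-MDP.

Here $E_0\le1$, while the error exceeds $1/2$ throughout the rounds $j<m/2-1$. These rounds contain at least $m^{n-1}/4$ iterates. ∎

## D Noisy Action Robust MDP

We prove Proposition 6. Let $\mathcal A=[0,1]^2$ and $\xi=\gamma/\gamma'-1>0$. Choose a continuous $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,\alpha]$ and $1$ on $[1-\alpha,1]$.

One state is absorbing with reward $0$. At the other state, the executed action $u$ leads to absorption with probability $\chi(u_1)$ and has reward
$$\chi(u_1)\,\frac{u_2-1+\alpha}{\alpha}-\big(1-\chi(u_1)\big)\frac{\xi u_2}{\alpha}.$$
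Identify a value vector with its entry $v$ at this state. Let $\beta(\nu)$ be the mean of the adversary's second coordinate. The agent's actions $(1,1)$ and $(0,0)$ show that
$$\bar T^\nu v\ge\max\{\beta(\nu),\ \gamma v-\xi\beta(\nu)\}.$$
Equality holds for deterministic $\nu$, because every agent action then yields a convex combination of a number at most $\beta(\nu)$ and a number at most $\gamma v-\xi\beta(\nu)$.

For $v\in[0,1]$, it follows that $\min_\nu\bar T^\nu v=\gamma'v$ and that every minimizer has $\beta(\nu)=\gamma'v$. In particular, $v^*=0$.

Let $\nu_0$ play $(0,1)$. Then $v_0=\beta(\nu_0)=1$, and $v_k\in[0,1]$ by (1). Since $v_k=\bar T^{\nu_k}v_k\ge\beta(\nu_k)$,
$$\beta(\nu_{k+1})=(1-\eta)\beta(\nu_k)+\eta\gamma'v_k\ge(1-\eta+\gamma'\eta)\,\beta(\nu_k).$$
Therefore $E_k=v_k\ge(1-\eta+\gamma'\eta)^k$. ∎
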